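# Multiplying Challenges: Fractional-Exponent Attacks on Human Computable Passwords

Claude

*Autonomous unpublished manuscript*

## Abstract

Blocki, Blum, Datta and Vempala proposed password schemes $f_{k_1,k_2}$ in which a user memorizes $n$ random digits and answers each random challenge with one table lookup and a few additions modulo 10. Their RP-CSP conjecture implies that the nine-operation scheme $f_{1,3}$ resists polynomial time attacks after $n^{2-\epsilon}$ challenge-response pairs. We ask what an adversary gains from challenges that look up the *same unknown position*, and we show that the gain refutes this conjecture. A polynomial time algorithm recovers the secret of $f_{1,3}$, with probability $1-o(1)$, from $\tilde O(n^{19/10})$ pairs. For fixed $k_1\ge2$ and $k_2$, it forges every password from $\tilde O(n^{\min\{(4k_1+6)/5,\,6\}})$ pairs. For $k_1=1$ and odd $k_2$ we prove that $19/10$ is the exact threshold for polynomial calculus, the standard model of algebraic attacks. Given $n^{1+\delta}$ pairs with $0<\delta<9/10$, the degree needed to derive the secret is $n^{1-10\delta/9+o(1)}$ over $\mathbb F_2$, and the lower bound holds over every field. The results are unconditional but asymptotic, and they do not give a practical attack for $n\le100$.

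## 1 Introduction

A user who derives all of her passwords from one memorized secret needs to know how many of them can leak before the secret does. Blocki et al. [BBDV17] designed schemes for which this number should be superlinear in the length of the secret, although all of the computation takes place in the user's head. The user memorizes a random mapping $\sigma$ from $n$ images to digits. A challenge is a random list of images, and the response is a simple function of their digits.

One of their two main candidates is
$$f_{1,3}(x_0,\dots,x_{13})=x_{x_{10}}+x_{11}+x_{12}+x_{13} \bmod 10 .$$
The first ten images form a table. The digit of the next image, the *index*, selects a table entry, and three further digits are added to that entry. In the general scheme $f_{k_1,k_2}$, the position is a sum of $k_1$ digits and $k_2$ digits are added.

The lookup is the only nonlinear step. Blocki et al. measure its strength by the cost of removing it: an adversary guesses the digit of one index, waits for $n$ challenges with that index, and solves a linear system. For $f_{1,3}$ this takes about $n^2$ challenge-response pairs. They prove that statistical algorithms also need about $n^2$ pairs, and they conjecture that no polynomial time algorithm improves the exponent.

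The guessing attack discards almost all of its data. Among $m$ challenges, *every* index appears about $m/n$ times, and challenges with the same index look up the same position. Can an adversary use all of these groups at once, without knowing any of the positions?

He can. For each of the ten positions, a group supplies $m/n$ linear equations that hold if that position is the right one. Choose one equation for each position and multiply the ten together. The product vanishes whichever position is right. The factors may come from different challenges, so each group yields $(m/n)^{10}$ equations of degree ten. The total, $n(m/n)^{10}$, overtakes the number of monomials at $m\approx n^{19/10}$. These equations are sparse and highly dependent, so the count proves nothing by itself. We prove that it gives the right answer.

**Contributions.** We give a polynomial time attack on every scheme $f_{k_1,k_2}$ (Theorem 1). It uses $\tilde O(n^{\alpha(k_1)})$ pairs, where
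$$\alpha(1)=\frac{19}{10},\qquad \alpha(k_1)=\min\Big\{\frac{4k_1+6}{5},\,6\Big\}\quad(k_1\ge2).$$
The following table compares the exponents when $k_2\ge 2k_1+1$.

| $k_1$ | 1 | 2 | 3 | 4 | 5 | $\ge6$ |
|---|---|---|---|---|---|---|
| Attack in [BBDV17], conjectured optimal | 2 | 3 | 4 | 5 | 6 | $\min\{k_1+1,11\}$ |
| This paper | 1.9 | 2.8 | 3.6 | 4.4 | 5.2 | 6 |

For $k_1=1$ we also improve the tradeoff between time and data (Theorem 2). Given $\Delta n$ pairs, with $\Delta\le n^{9/10}$, the guessing attack takes time $\exp(\tilde O(n/\Delta))$. Ours takes time $\exp(\tilde O(n/\Delta^{10/9}))$.

Finally, we prove a polynomial calculus degree lower bound that matches the exponents of this tradeoff (Theorem 3). It holds over every field when $k_1=1$ and $k_2$ is odd, which includes $f_{1,3}$. Thus no other low-degree manipulation of the equations improves on $19/10$. We do not prove matching lower bounds for $k_1\ge2$.

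## 2 Definitions

### 2.1 Notation

Fix $k_1,k_2\ge1$ and put $k=10+k_1+k_2$. Implied constants may depend on $k$, and $n$ is sufficiently large. Let $X_r$ be the set of $r$-tuples of distinct elements of $[n]$. A *challenge* is a tuple
$$C=(c_0,\dots,c_9;\ u_1,\dots,u_{k_1};\ z_1,\dots,z_{k_2})\in X_k ,$$
and $u=(u_1,\dots,u_{k_1})$ is its *index*. Its response under $\sigma\in\mathbb Z_{10}^n$ is
$$f_{k_1,k_2}(\sigma(C))=\sigma(c_j)+\sum_i\sigma(z_i),\qquad\text{where } j=\sum_i\sigma(u_i),$$
with both sums taken modulo 10. The mapping $\sigma$ and the challenges $C_1,\dots,C_m$ are uniform and independent. The adversary sees the pairs $(C_t,y_t)$, where $y_t$ is the response to $C_t$. We write $\bar\sigma$ for $\sigma \bmod 2$.

### 2.2 The Conjectured Security Parameter

The security parameter of Blocki et al. is
$$s(f_{k_1,k_2})=\min\{(k_2+1)/2,\ k_1+1,\ 11\}.$$
Their RP-CSP conjecture implies the following for every $\epsilon>0$. Given $n^{s(f)-\epsilon}$ pairs, a polynomial time adversary has only a negligible chance of finding a mapping that agrees with $\sigma$ on a $1/10+\epsilon$ fraction of $[n]$.

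### 2.3 Algebraic Adversaries

Following Applebaum and Lovett [AL16], we model algebraic attacks by polynomial calculus [CEI96]. Fix a field $\mathbb F$, and consider $\mathbb F$-valued functions of an unknown mapping $\tau\in\mathbb Z_{10}^n$. Put $e_{i,a}=\mathbf 1[\tau(i)=a]$. A *monomial* is a product of functions $e_{i,a}$ with $a\neq0$ and distinct $i$. The monomials form a basis, which defines the degree of a function. Any function of $r$ coordinates has degree at most $r$.

**Definition 1.** The *axioms* are the functions $\mathbf 1[f_{k_1,k_2}(\tau(C_t))\ne y_t]$. For $D\ge k$, the functions *derivable in degree $D$* form the smallest linear space that contains the axioms and contains every $e_{i,a}p$ whenever it contains $p$ and $\deg p<D$. A *refutation* is a derivation of $1$. We say that $\sigma$ is derivable if $e_{i,a}$ is derivable for all $i$ and all $a\ne\sigma(i)$.

We use two immediate properties. If $p$ is derivable in degree $D$ and $\deg p+\deg g\le D$, then so is $gp$. Also, suppose that a function of $r$ coordinates vanishes on the common zeros of some axioms on those coordinates. It is then a combination of point indicators times axioms, so it is derivable in degree $2r$.

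## 3 The Attack

**Theorem 1.** *Fix $k_1,k_2\ge1$. There is a polynomial time algorithm that, given $m\ge n^{\alpha(k_1)}\ln^8n$ pairs, outputs with probability $1-o(1)$ a mapping $\sigma'$ with the same response as $\sigma$ on every challenge. Moreover, $\sigma'-\sigma$ is constant, and $\sigma'=\sigma$ if $k_1=1$.*

Adding a random constant to $\sigma'$ gives $\sigma$ with probability at least $1/10-o(1)$. Hence RP-CSP is false for $f_{k_1,k_2}$ whenever $(k_2+1)/2>\alpha(k_1)$.

**Theorem 2.** *Let $k_1=1$ and fix $k_2\ge1$. Let $h$ be an integer with $1\le h\le n/\ln^{10}n$, and let $m\ge n(n/h)^{9/10}\ln^4n$. With probability $1-o(1)$:*

*(a) $\sigma$ can be computed from the pairs in time $n^{O(h)}$;*

*(b) $\sigma$ is derivable over $\mathbb F_2$ in degree $O(h)$.*

We describe the steps here. The proofs are in Appendix A.

### 3.1 Equations for the Parities

We first look for $\bar\sigma$, working in $\mathbb F_2[x_1,\dots,x_n]/(x_i^2+x_i)$. For the $t$-th pair, a position $j$ and an index $u$, define
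$$\ell_{t,j}=y_t+x_{c_j}+\sum_i x_{z_i},\qquad L_u=1+\sum_i x_{u_i},$$
where $c_j$ and the $z_i$ are taken from $C_t$.

**Fact 1.** *If the pairs $t_0,\dots,t_9$, not necessarily distinct, all have index $u$, then*
$$\prod_{j=0}^{9}\ell_{t_j,j}\qquad\text{and}\qquad L_u\prod_{j\in\{0,2,4,6,8\}}\ell_{t_j,j}\tag{1}$$
*vanish at $\bar\sigma$.*

Indeed, if $u$ selects position $j$ then $\ell_{t_j,j}(\bar\sigma)=0$, and if this $j$ is odd then $L_u(\bar\sigma)=0$. The second product exploits the fact that the base is even: a single linear factor covers five positions.

### 3.2 The Equations Have Full Rank

Let $\Lambda=\mathbb F_2[x_1,\dots,x_n]/(x_i^2)$ be the exterior algebra, and let $\Lambda^D$ be its part of degree $D$. The degree $D$ part of a product of $D$ affine forms is the product in $\Lambda$ of their linear parts.

Multiply each product (1) by every monomial that brings its number of factors to $D$. We call the equations *$D$-complete* if the degree $D$ parts of the results span $\Lambda^D$. This property depends only on the challenges.

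To establish completeness we expose one factor at a time. Fix a set $E\subset[n]$ with $|E|\le k$, a linear form $v_0$ in the variables of $E$, and an integer $1\le r\le k$. A *$\kappa$-batch* is the span of $\kappa$ independent forms $v_0+\sum_{i\in S}x_i$, where $S$ is a uniform $r$-subset of $[n]\setminus E$. The product of two subspaces means the span of the products of their elements.

**Lemma 1.** *Fix a subspace $U\subseteq\Lambda^D$. For a subspace $A\subseteq\Lambda^q$, let $\operatorname{rk}(A)$ be the dimension of the image of $A\Lambda^{D-q}$ in $\Lambda^D/U$. If $h\geq1$, $q+3h+k\le D\le n$ and $V$ is a $\kappa$-batch, then*
$$\mathbb E[\operatorname{rk}(AV)]\ \ge\ \frac1{36}\min\Big\{1,\frac{h\kappa}{n\ln n}\Big\}\operatorname{rk}(A).$$

The lemma holds for every $U$. Each new group of challenges therefore removes, in expectation, a fixed fraction of whatever dimension is still missing.

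**Lemma 2.** *Suppose that $h=1$ and $m$ is as in Theorem 1, or that $k_1,h,m$ are as in Theorem 2. With probability $1-o(1)$, the equations are $D$-complete for $D=3h+k+10$.*

### 3.3 Recovering the Secret Mapping

**Lemma 3.** *If the equations are $D$-complete, then a list containing all of their common zeros can be computed in time $\operatorname{poly}(m)\,n^{O(D)}$.*

Once the parities are known, a constant fraction of the responses reveal which position was looked up. These positions give linear equations for $\sigma \bmod 5$.

**Lemma 4.** *Let $m\ge n\ln^2n$. With probability $1-o(1)$, any list containing $\bar\sigma$ yields a mapping $\sigma'$ as in Theorem 1, in time polynomial in $m$ and the length of the list.*

After discarding surplus pairs, Lemmas 2, 3 and 4 give Theorem 1 and Theorem 2(a).

## 4 Algebraic Adversaries and Lower Bounds

**Theorem 3.** *Let $k_1=1$, let $k_2$ be odd, and let $\epsilon>0$. There is a constant $\gamma>0$ with the following property. Suppose that $m=\Delta n$ with $\Delta\ge1$, and that $D=\lfloor\gamma n/\Delta^{10/9+\epsilon}\rfloor$ tends to infinity. With probability $1-o(1)$ over the challenges, no list of responses has a degree $D$ refutation over any field.*

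The theorem covers false responses as well as true ones. Append a fresh challenge with a false response. If $\sigma$ were derivable from the original pairs, the extended list would be refutable. Together with Theorem 2(b), this gives the exact exponent.

**Corollary 1.** *Let $k_1=1$, let $k_2$ be odd, and let $m=\lceil n^{1+\delta}\rceil$ for a constant $\delta$. With probability $1-o(1)$, the least degree in which $\sigma$ is derivable over $\mathbb F_2$ is $n^{1-10\delta/9+o(1)}$ if $0<\delta<9/10$, and $O(1)$ if $\delta>9/10$. The lower bound holds over every field.*

The proof of Theorem 3 is in Appendix B. For $Y\subseteq[n]$, let $\mu(Y)$ count the challenges contained in $Y$. Let $I(Y)$ consist of the functions of $\tau|_Y$ that vanish whenever $\tau$ gives the listed responses to those challenges. Put
$$\psi(Y)=10|Y|-(10k-19)\mu(Y).$$
The constants are chosen so that the attack is the borderline case. Take ten challenges that share an index and are otherwise disjoint, with one further coordinate of each already in $Y$. Adding them to $Y$ leaves $\psi$ unchanged. Our main lemma says that enlargements which are strictly sparser than this teach the adversary nothing in top degree.

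**Lemma 5.** *Let $k_1=1$ and let $k_2$ be odd. Let $Y_0\subseteq Y$, and suppose that $\psi(Y')>\psi(Y_0)$ whenever $Y_0\subsetneq Y'\subseteq Y$. Then there is a linear map $K$ from functions on $Y$ to functions on $Y_0$ that fixes every function on $Y_0$, maps $I(Y)$ into $I(Y_0)$, and strictly lowers the degree of every monomial involving a coordinate outside $Y_0$.*

Here a function *on* $Y$ means a function of $\tau|_Y$. To construct $K$, we simplify the challenges until only trees with at most nine lookups remain. An inclusion-exclusion over table positions then cancels the top-degree terms.

## 5 Related Work

Human authentication protocols have been attacked with SAT solvers [GW07] and by algebraic methods [ASL+14]. For $f_{k_1,k_2}$, the best proven attacks that we know of are the spectral and Gaussian Elimination attacks of [BBDV17].

These schemes are non-Boolean relatives of Goldreich's generator. Applebaum and Lovett [AL16] showed that low-degree identities satisfied by a Boolean predicate give polynomial time attacks, as in the annihilator attacks of Courtois and Meier [CM03]. They also proved polynomial calculus lower bounds that match up to a constant factor in the exponent. Our exponent 6 applies their attack idea to the second product in (1), with all five pairs equal. The fractional exponents require factors from different pairs. Shared inputs have been exploited in other ways, through collisions between nonlinear terms [CDM+18] and through groups that yield highly biased noisy equations [FLLL26]. Ünal [Üna23] gave provable subexponential algebraic distinguishers for general local generators.

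Multiplying affine forms to eliminate an unknown choice is the idea behind the algorithm of Arora and Ge [AG11] for structured noise. It also appears in the learning of mixtures of subspaces [CDV20]. Multiplying by monomials and linearizing is the XL method [CKPS00]. Semaev and Tenti [ST21] proved full-rank statements for dense random equations and related them to the cost of solving. Lemma 3 is a version of the classical eigenvalue method. What we add is the construction across challenges and the rank analysis of its sparse, dependent products.

Our lower bound uses the reduction operator of Alekhnovich and Razborov [AR03]; see [CGP26] for a recent account. Closures defined by a density potential go back to Shelah and Spencer [SS88] and are used for random constraint satisfaction in [KMOW17]. The new ingredient is Lemma 5, which loses nothing in the exponent.

## 6 Discussion

### 6.1 Consequences for the Schemes

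Blocki et al. suggest schemes with $s(f)\ge6$ for one-time passwords. The cheapest such scheme, $f_{5,11}$, has security exponent at most $5.2$, and no choice of $k_1,k_2$ exceeds 6.

Their statistical lower bounds are unaffected. So is the conjectured exponent $3/2$ for their other main candidate, $f_{2,2}$. Our running time is a polynomial of high degree, and we make no claim about their public challenge instances.

### 6.2 Open Questions

**General Adversaries.** Is $19/10$ the security exponent of $f_{1,3}$ against all polynomial time algorithms? Theorem 3 and the statistical bound of [BBDV17] rule out two broad classes of better attacks.

**Longer Indices.** Is $\alpha(k_1)$ the polynomial calculus threshold for $k_1\ge2$ and large $k_2$?

## Appendix A. Analysis of the Attack

For a map $a$ from a finite set $Y$ to a finite abelian group $G$, let $w(a)$ be its Hamming distance from the nearest constant map. At most $|G|(|G||Y|)^w$ maps have $w(a)=w$.

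**Fact 2.** *Let $i_1,\dots,i_r$ be uniform distinct elements of $Y$, where $r<|Y|$. For any $G$-valued function $\phi$,*
$$\Pr[a(i_r)+\phi(i_1,\dots,i_{r-1})\ne0]\ge \frac{w(a)}{2|Y|}.$$

*Proof.* Draw one more distinct element $i_r'$. With probability at least $w(a)/|Y|$ we have $a(i_r)\ne a(i_r')$. In that case the expression is nonzero for at least one of $i_r,i_r'$, and these two events are equally likely. ∎

### A.1 Full Rank

*Proof of Lemma 1.* Let $B=h+\lceil16n\ln n/\kappa\rceil$, and take independent copies $V_1,\dots,V_B$ of $V$. We claim that the following holds with probability at least $1/2$:

$(*)$ For every $I\subset[B]$ with $|I|<h$, the space $\sum_{i\notin I}V_i$ has codimension less than $2h+k$ in $\Lambda^1$.

Suppose that $(*)$ fails for $I$. The vectors $a\in\mathbb F_2^n$ that vanish on $E$ and annihilate this sum form a space of dimension at least $2h$. That space projects onto some $2h$ coordinates. It therefore contains a vector whose restriction to $[n]\setminus E$ has at least $h$ zeros and $h$ ones, so that $w=w(a)\ge h$.

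For fixed $I$ and $a$, Fact 2 bounds the probability that $a$ annihilates the sum by
$$\exp\big(-w\kappa(B-h)/(2n)\big)\le n^{-8w}.$$
There are at most $B^h\le n^{2w}$ choices of $I$ and at most $n^{2w}$ choices of $a$. Summing over $w\geq1$ proves the claim.

Assume $(*)$. We show that $\Lambda^{D-q}$ is spanned by products $v_1\cdots v_h\omega$ in which $v_1,\dots,v_h$ come from $h$ different copies $V_i$. In $\Lambda$, the product of a basis of a subspace $P\subseteq\Lambda^1$ does not depend on the basis. If $\dim P\ge2h+k$ and $|I|<h$, then $P$ contains a nonzero $v\in\sum_{i\notin I}V_i$. The product then equals $v\omega$, where $\omega$ is a product of $\dim P-1$ independent forms. Expand $v$ as a sum of elements of the $V_i$ with $i\notin I$. In each resulting term, add $i$ to $I$ and repeat with $\omega$. Starting from a monomial of degree $D-q\ge3h+k$, we can do this $h$ times.

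It follows that we can choose $\operatorname{rk}(A)$ elements $g\,v_1\cdots v_h\omega$ of this kind, with $g\in A$, that are independent modulo $U$. Each lies in $AV_i\Lambda^{D-q-1}$ for at least $h$ values of $i$. Hence
$$\sum_{i=1}^B\operatorname{rk}(AV_i)\ge h\operatorname{rk}(A).$$
Taking expectations gives $\mathbb E[\operatorname{rk}(AV)]\ge \frac{h}{2B}\operatorname{rk}(A)$. Finally, $B\le18\max\{h,\ n\ln n/\kappa\}$. ∎

*Proof of Lemma 2.* In each case below we define a random product $A$ of at most ten subspaces of $\Lambda^1$, spanned by top-degree parts of products (1). Conditioned on the earlier choices, each factor is a batch. Let $\beta$ be the product of the coefficients that Lemma 1 gives for these factors. Starting from $\Lambda^0$ and applying the lemma to each factor gives
$$\mathbb E[\operatorname{rk}(A)]\ge\beta\operatorname{codim}U\qquad\text{for every }U\subseteq\Lambda^D .$$
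After $N$ independent copies of $A$, the expected codimension of the space they generate in $\Lambda^D$ is thus at most $n^De^{-\beta N}$. It suffices to have $\beta N\ge(D+1)\ln n$.

*The case $k_1=1$.* Choose a uniform index $u$. For each position $j$, take a separate set of $\kappa=\lceil(n/h)^{9/10}\ln^2n\rceil$ challenges with index $u$. The $j$-th factor is spanned by the linear parts of their forms $\ell_{t,j}$. It is a batch with $E=\{u\}$, $v_0=0$ and $r=k_2+1$. For $N=n$ we get
$$\beta N\ge n\Big(\frac{(h/n)^{1/10}\ln n}{36}\Big)^{10}=\Omega(h\ln^{10}n).$$

*The case $2\le k_1\le5$.* Choose a uniform index $u$. The first factor is spanned by the linear part of $L_u$, and is a 1-batch. The other five factors correspond to the even positions. They are formed as above, with $\kappa=\lceil n^{(6-k_1)/5}\ln^2n\rceil$ and $E=\{u_1,\dots,u_{k_1}\}$. For $N=|X_{k_1}|$ we get
$$\beta N=\Omega\big(n^{k_1}\kappa^5/(n\ln n)^6\big)=\Omega(\ln^4n).$$

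In these two cases we must check that the sample contains the $N$ independent copies. For each index, draw in advance an infinite sequence of independent challenges with that index. Both the actual sample and the $N$ copies read initial segments of these sequences, with each copy taking the next unused challenges. With probability $1-o(1)$, no index is chosen by more than $\ln n$ copies. By a Chernoff bound, with probability $1-o(1)$ the sample contains at least $10\kappa\ln n$ challenges with every index. The sample then contains all of the copies.

*The case $k_1\ge6$.* Use a single challenge in all five factors $\ell_{t,j}$ of the second product in (1). Reveal $u$, then $c_0$ together with the $z_i$, and then $c_2,c_4,c_6,c_8$ in turn. Each of the six factors is a 1-batch, with $E$ the set of entries already revealed. For the last four factors, $v_0=\sum_i x_{z_i}$ and $r=1$. Thus $\beta=\Omega((n\ln n)^{-6})$, and $N=m$ suffices. ∎

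### A.2 Recovery

*Proof of Lemma 3.* For every monomial $M$ of degree $D$ in the $x_i$, Gaussian Elimination finds a polynomial $g_M$ of lower degree such that $M+g_M$ is a combination of the multiplied equations.

Let $\operatorname{ev}(b)\neq0$ be the vector of values at $b\in\mathbb F_2^n$ of all monomials of degree less than $D$. Multiply each of these monomials by $x_i$, and replace any resulting $M$ of degree $D$ by $g_M$. This gives a matrix $T_i$ with $T_i\operatorname{ev}(b)=b_i\operatorname{ev}(b)$ for every common zero $b$.

For a prefix $b\in\mathbb F_2^i$, put $H_b=\bigcap_{l\le i}\ker(T_l+b_l)$. The operator $\prod_{l\le i}(T_l+b_l+1)$ is the identity on $H_b$, and is zero on $H_{b'}$ for every other prefix $b'$ of length $i$. These spaces are therefore linearly independent, so at most $n^D$ of them are nonzero. Extend prefixes one bit at a time, keeping those with $H_b\ne0$. Every common zero survives. ∎

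From now on we assume that every digit occurs at least $n/11$ times in $\sigma$. This holds with probability $1-o(1)$.

*Proof of Lemma 4.* For each $b$ in the list, call pair $t$ *decided* if exactly one position $j$ satisfies both $j\equiv\sum_i b_{u_i}\pmod 2$ and $\ell_{t,j}(b)=0$. For each decided pair, write down the equation $\sum_i\tau(u_i)\equiv j\pmod5$. If the resulting system has at most five solutions, combine each with $b$ by the Chinese Remainder Theorem and test the result on all pairs. Output any mapping that passes.

We first show that $\sigma$ is tested. For $b=\bar\sigma$, all of the equations are true. A pair is decided if its selected entry is even and the other four entries in positions of the same parity are odd. Conditioned on the index, this has probability at least $3^{-5}$. By Fact 2, each pair excludes a given nonconstant $a\in\mathbb F_5^n$ from the homogeneous solution space with probability at least $3^{-5}w(a)/(2n)$. Since $m\ge n\ln^2n$, a union bound excludes all such $a$. At most five solutions remain.

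Now suppose that $\sigma+a$ passes the test, where $a\in\mathbb Z_{10}^n$. By Fact 2, applied with $i_r=z_{k_2}$, each pair rejects this mapping with probability at least $w(a)/(2n)$. Another union bound shows that $a$ must be constant. On a challenge for which $\sigma$ selects position $j$, the two responses then differ by
$$\sigma(c_{j+k_1a})-\sigma(c_j)+(k_2+1)a .$$
If $k_1a\ne0$, this is nonzero with constant probability. So with probability $1-o(1)$, only constants with $k_1a=(k_2+1)a=0$ pass. These change no response, and for $k_1=1$ the only such constant is $0$. ∎

### A.3 The Attack in Polynomial Calculus

*Proof of Theorem 2(b).* Identify $x_i$ with $\sum_{a\text{ odd}}e_{i,a}$. Each product (1) follows from at most ten axioms, so it is derivable in constant degree. By Lemma 2, all of the rules $M+g_M$ are derivable in degree $D+O(1)$.

We first split into cases according to the parity vector. Define polynomials $\pi_b$ of degree less than $D$ for prefixes $b$, starting from $1$ for the empty prefix. For $b$ of length $i$, obtain $\pi_{b1}$ by applying the rules to $x_{i+1}\pi_b$, and put $\pi_{b0}=\pi_b+\pi_{b1}$. Up to derivable polynomials of degree at most $D$, these equal $x_{i+1}\pi_b$ and $(x_{i+1}+1)\pi_b$. By induction on the length,
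$$\sum_{b\in\mathbb F_2^n}\pi_b=1,$$
and every $(x_i+b_i)\pi_b$ is derivable in degree $D+O(1)$.

It therefore suffices to derive $\sigma$ in constant degree from the extra axioms $x_i+b_i$, for every $b\in\mathbb F_2^n$. We can then multiply each such derivation by $\pi_b$ and add the results.

Let $J_u(b)$ be the set of positions $j$ such that $\ell_{t,j}(b)=0$ for all pairs $t$ with index $u$. If $j\notin J_u(b)$, then one pair and the extra axioms derive $e_{u,j}$ in constant degree. We are done if $J_u(b)\subseteq\{\sigma(u)\}$ for all $u$. We are also done if some $J_u(b)$ is empty, since then $1=\sum_je_{u,j}$ is derivable. We show that one of these alternatives holds for every $b$.

Condition on the indices. With probability $1-o(1)$, each occurs at least $\kappa=\lceil\ln^2n\rceil$ times. For $j\ne\sigma(u)$, the random parity of the selected entry makes $\ell_{t,j}(b)$ nonzero with probability at least $1/3$. Hence
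$$\Pr[J_u(b)\not\subseteq\{\sigma(u)\}]\le9(2/3)^\kappa .$$
A union bound over $u$ handles the two vectors $b$ for which $b+\bar\sigma$ is constant.

For any other $b$, put $w=w(b+\bar\sigma)$, so that $1\le w\le n/2$. For all but at most one $u$, deleting coordinate $u$ leaves distance at least $w/2$ from the constants. For these $u$, Fact 2 applied to position $\sigma(u)$ gives
$$\Pr[J_u(b)\ne\emptyset]\le e^{-\kappa w/(4n)}+9(2/3)^\kappa\le e^{-\kappa w/(8n)} .$$
The last step holds because the two exponentials differ by at least $e^{-\kappa/16}/n$. Different indices use independent challenges, so all of the sets $J_u(b)$ are nonempty with probability at most $e^{-\kappa w/16}$. A union bound over $b$ completes the proof. ∎

## Appendix B. Proof of the Lower Bound

Throughout this appendix, $k_1=1$ and $k_2$ is odd, so $k=11+k_2$.

### B.1 The Reduction Operator

*Proof of Theorem 3, assuming Lemma 5.* Choose $0<\eta<1/2$ with $1/(0.9-\eta)\le10/9+\epsilon$. Put $R=\gamma_0n/\Delta^{1/(0.9-\eta)}$, where $\gamma_0$ is a small constant. Choose $\gamma$ so that $D\le\eta R/(2k)$. In particular, $R\to\infty$.

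*Sparsity.* With probability $1-o(1)$, any $r\le R$ of the challenges contain at least $(k-1.9+\eta)r$ distinct coordinates. Indeed, failure requires at least $(1.9-\eta)r$ of their $kr$ entries to repeat an earlier entry. For a given $r$, this has probability at most
$$\binom mr2^{kr}\Big(\frac{kr}{n-k}\Big)^{(1.9-\eta)r}\le\Big(O(\Delta)\,(r/n)^{0.9-\eta}\Big)^r\le\Big(\tfrac12(r/R)^{0.9-\eta}\Big)^r ,$$
and these bounds sum to $o(1)$. Assume that this event holds. A set $Y$ with $|Y|\le R$ then has $\mu(Y)\le|Y|/(k-1.9+\eta)$, and so
$$\psi(Y)\ge10\eta|Y|/k .\tag{2}$$

*Closure.* For $|S|\le D$, minimize $\psi$ over the sets $Y\supseteq S$ of size at most $R$. By (2), every minimizer has size at most $k|S|/\eta\le R/2$. Since $\psi$ is submodular, the union of two minimizers is a minimizer. Let $\operatorname{cl}(S)$ be the largest one. Every proper superset of $\operatorname{cl}(S)$ of size at most $R$ has strictly larger $\psi$. Also, $\operatorname{cl}(\emptyset)=\emptyset$.

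If $S\subseteq\operatorname{cl}(S')$, then $\operatorname{cl}(S)\subseteq\operatorname{cl}(S')$. To see this, note that the intersection of the two closures contains $S$. Submodularity therefore gives $\psi(\operatorname{cl}(S)\cup\operatorname{cl}(S'))\le\psi(\operatorname{cl}(S'))$.

*Normal forms.* Fix the field and the responses. Order the monomials totally, with lower degrees first. A monomial on $Y$ is *standard for $Y$* if it is not congruent modulo $I(Y)$ to a combination of smaller monomials on $Y$. Every function $p$ on $Y$ is congruent to a unique combination $N_Y(p)$ of standard monomials, and $\deg N_Y(p)\le\deg p$.

Let $Y_0\subseteq Y$ be two closures, so that Lemma 5 applies. Suppose that a monomial $M$ on $Y_0$ is congruent modulo $I(Y)$ to a combination of smaller monomials. Apply $K$ to this congruence. Each of the smaller monomials is fixed or drops in degree, so $M$ is not standard for $Y_0$. Thus monomials that are standard for $Y_0$ remain standard for $Y$. Since $I(Y_0)\subseteq I(Y)$, we get $N_Y(p)=N_{Y_0}(p)$ for every function $p$ on $Y_0$.

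*The operator.* For a monomial $M$ of degree at most $D$ with coordinate set $S$, put $\mathcal R(M)=N_{\operatorname{cl}(S)}(M)$, and extend linearly. By the preceding paragraphs, $\mathcal R(p)=N_Y(p)$ whenever $Y$ is a closure and $p$ is a function on $Y$ of degree at most $D$. In particular, $\mathcal R$ sends every axiom to zero.

If $\deg M<D$, take $Y=\operatorname{cl}(S\cup\{i\})$ to obtain
$$\mathcal R(e_{i,a}M)=N_Y(e_{i,a}M)=N_Y\big(e_{i,a}N_Y(M)\big)=\mathcal R\big(e_{i,a}\mathcal R(M)\big).$$
By linearity, $\mathcal R(p)=0$ and $\deg p<D$ imply $\mathcal R(e_{i,a}p)=0$. Hence $\mathcal R$ vanishes on everything derivable in degree $D$. But $\mathcal R(1)=1$. ∎

### B.2 Safe Systems

We prove Lemma 5 by induction over a larger class of constraints. A *system* has finitely many variables with values in $\mathbb Z_{10}$, each of which is either *old* or *new*. A *slot* is an argument of a constraint. It holds an expression $\pi(v)$, where $v$ is a variable and $\pi$ is a permutation of $\mathbb Z_{10}$. Different slots may hold the same variable. Constraints may be repeated, and are of four kinds.

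| Constraint | Slots | Requirement | Price |
|---|---|---|---|
| Challenge | $c_0,\dots,c_9,\ u,\ z_1,\dots,z_{k_2}$ | $c_u+\sum_i z_i=y$, for a constant $y$ | $10k-19$ |
| Lookup | $c_0,\dots,c_9,\ u$, and an output $o$ | $c_u=o$ | $101$ |
| Ban | one | the slot avoids one given value | $1$ |
| Tag | any number | none | $10$ |

The *scope* of a constraint is its set of new variables. For a set $W$ of new variables, the *potential* $\Phi(W)$ is $10|W|$ minus the total price of the constraints whose scopes lie in $W$. This function is submodular. The system is *safe* if every scope is nonempty and $\Phi(W)\ge1$ for every nonempty $W$.

Let $\operatorname{tag}(S)$ count the tags whose scopes lie in $S$. Tags impose no condition on values. They record extra drops in degree that the induction needs.

**Lemma 6.** *For every safe system there are finitely many maps $\phi_i$ from assignments of the old variables to assignments of the new variables, and integers $\lambda_i$ with sum $1$, such that:*

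*(i) $(\tau,\phi_i(\tau))$ satisfies every constraint, for all $i$ and all assignments $\tau$ of the old variables;*

*(ii) if $S$ is a set of variables containing a new variable and $p$ is a function on $S$, then $Kp(\tau)=\sum_i\lambda_i\,p(\tau,\phi_i(\tau))$ has degree at most $|S|-\operatorname{tag}(S)-1$.*

*Proof of Lemma 5.* Declare $Y_0$ old and $Y\setminus Y_0$ new. Take the challenges contained in $Y$ but not in $Y_0$. Then $\Phi(W)=\psi(Y_0\cup W)-\psi(Y_0)$, so the system is safe. The map $K$ of Lemma 6 fixes functions on $Y_0$ because the weights sum to $1$. It maps $I(Y)$ into $I(Y_0)$ by (i), and it lowers degrees by (ii). ∎

*Proof of Lemma 6.* We use induction on twice the number of challenges plus the number of lookups whose output is new. If $k_2=1$, we regard each challenge as a lookup with output $y-z_1$, which has the same price. So whenever a challenge is present, we may assume $k_2\ge3$.

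**Base case: there are no challenges, and all outputs are old.** Split the new variables into connected components, where each lookup connects the variables in its scope. Consider a component with $v$ variables, $g$ lookups and $b$ bans. Each scope has at most eleven variables, so $v\le10g+1$. Safety gives $10v-101g-b\ge1$. Therefore
$$v=10g+1\qquad\text{and}\qquad g+b\le9 .$$
It follows that each lookup has eleven distinct new variables, and that the incidence graph of variables and lookups in the component is a tree.

Call a new variable *private* if it has no ban and occurs in exactly one lookup, in a table slot. Call the other new variables *centers*. For a center $u$, let $g_u$ be the number of lookups whose index variable is $u$. The *block* of $u$ consists of $u$ and the private variables of those lookups. The blocks partition the new variables.

Let $A_u$ be the set of values of $u$ that obey its bans and select a private variable in each of those $g_u$ lookups. We claim that
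$$|A_u|>g_u.\tag{3}$$
Root the tree at $u$. Each ban on $u$ excludes one value, and so does each non-private table variable of the $g_u$ lookups. Those table variables are distinct, and each has either a ban or a child lookup. Hence $(10-|A_u|)+g_u\le g+b\le9$, which proves (3).

For each nonempty $J\subseteq A_u$, define an assignment of the block with weight $(-1)^{|J|+1}$ as follows.

- Set $u=\min J$.
- In each lookup indexed by $u$, set every private variable selected by a value in $J$ so that its slot equals the output.
- Set the remaining private variables of the block to $0$.

These weights sum to $1$. Choose the sets $J$ separately for all blocks, and multiply the weights. Property (i) holds by construction.

Next consider a function of $r\ge1$ variables of one block. We show that its weighted sum has degree at most $r-1$. In each term, $u$ is constant and each private variable depends on at most one old variable. This proves the bound if $u$ is among the $r$ variables.

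Otherwise, let $B\subseteq A_u$ be the set of values that select at least one of the $r$ variables. Then $|B|\le r$, and each term depends on $J$ only through $J\cap B$. If $B\ne A_u$, the weights of the sets $J$ with any given nonempty intersection $J\cap B$ sum to zero. Only constant terms remain. If $B=A_u$, the sum depends on at most $g_u$ old variables, and $g_u<r$ by (3).

Write a function on $S$ as a sum of products over the blocks and the old variables. Its image under $K$ then has degree at most $|S|-\nu$, where $\nu$ is the number of components that meet $S$. The union $W$ of these components satisfies
$$1\le\Phi(W)\le10\nu-10\operatorname{tag}(S).$$
So $\nu\ge\operatorname{tag}(S)+1$, which proves (ii).

**Setup for the inductive step.** Choose a constraint $t$ that is either a challenge or a lookup with a new output. Let $\Phi'$ be the potential with $t$ removed. For a set $A$ of slots of $t$, define
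$$\rho(A)=\min\{\Phi'(W): W\text{ contains the new variables of }A\},\qquad d(A)=10|A|-\rho(A).$$
The function $d$ has the following properties.

1. It is supermodular, and $d(\emptyset)=0$. This follows from the submodularity of $\Phi'$.
2. On a single slot, $d$ lies in $[0,9]$ if the variable is new, and equals $10$ if it is old. Hence $d$ is nonnegative and monotone.
3. On the set of all slots of $t$, we have $d\le18$. Indeed, safety makes $\rho$ exceed the price of $t$.
4. If $d(A)\le9$, the slots of $A$ hold distinct new variables. Indeed, $\rho(A)$ is at most ten times the number of these variables.

When $d(A)\le9$, we may *merge* $A$: we express its variables as chosen permutations of one of them, and substitute everywhere. With $t$ removed, the potential of a set containing the merged variable is $\Phi'$ of its preimage minus $10(|A|-1)$. This is at least $10-d(A)\ge1$. Other potentials are unchanged.

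Merging does not increase $|S|$ and does not decrease $\operatorname{tag}(S)$. The lemma for a merged system therefore implies it for the original system, provided that the constraints replacing $t$ imply $t$.

**Case 1: $t$ is a lookup with a new output.** Among the sets consisting of the output slot and some table slots, choose a maximal set $A$ with $d(A)\le9$. Let $b$ be the number of table slots outside $A$. Merge $A$ so that all of its slots are equal. Replace $t$ by $b$ bans on its index slot $u$, one for each position outside $A$. These conditions imply $t$. If $b=0$, the resulting system is safe.

Suppose that $b\ge1$. Adding any omitted table slot to $A$ raises $d$ to at least $10$. By supermodularity, adding it to any larger set that lacks it raises $d$ by at least $1$. So the table and output slots together have $d\ge9+b$. Supermodularity and property 3 now give
$$d(\{u\})+b\le9,\qquad d(A\cup\{u\})+b\le18 .$$
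In particular, the index variable is new.

A set containing the index variable but not the merged variable has potential at least $10-d(\{u\})-b\ge1$. A set containing both has potential at least
$$\rho(A\cup\{u\})-10(|A|-1)-b=20-d(A\cup\{u\})-b\ge2 .$$
The new bans affect no other set. The resulting system is safe, and induction applies.

**Case 2: $t$ is a challenge and $d(Z)\le9$, where $Z=\{z_1,\dots,z_{k_2}\}$.** Merge $Z$ so that $z_i=(-1)^{i-1}z_1$. Since $k_2$ is odd, $t$ becomes the lookup $c_u=y-z_1$.

We have $10(k_2-1)+101=10k-19$. So any set containing the scope of this lookup has the same potential that its preimage had in the original system. All other nonempty sets have positive potential by the discussion of merging. Induction applies.

**Case 3: $t$ is a challenge and $d(Z)\ge10$.** Now
$$10k_2-18\le\rho(Z)\le10k_2-10 .$$
Since $k_2\ge3$, some slot of $Z$ holds a new variable. Let $W$ be a maximal set attaining the minimum in $\rho(Z)$. We divide the constraints other than $t$ between two systems.

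The *lower system* has the original old variables and the new variables $W$. It contains the constraints whose scopes lie in $W$, together with $k_2-2$ additional tags on $Z$. It is safe because $\rho(Z)-10(k_2-2)\ge2$.

In the *upper system*, the variables of $W$ are also old, and there is one further old variable $\zeta$. This system contains the remaining constraints, together with a lookup $c_u=\zeta$ that uses the table and index slots of $t$.

Let $W'$ be a set of new variables of the upper system. If $W\cup W'$ does not contain the scope of $t$, then the potential of $W'$ is $\Phi'(W\cup W')-\Phi'(W)$. This is positive for nonempty $W'$, by the maximality of $W$. If $W\cup W'$ does contain the scope of $t$, then the potential is
$$\Phi'(W\cup W')-\Phi'(W)-101\ge(10k-18)-(10k_2-10)-101=1 .$$
This inequality also rules out $W'=\emptyset$, so the added lookup has nonempty scope. Thus the upper system is safe.

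Apply induction to both systems, obtaining operators $K_1$ for the lower system and $K_2$ for the upper system. Compose the assignments as follows: assign $W$, set $\zeta=y-\sum_i z_i$, and then assign the remaining new variables. Multiply the weights. Property (i) holds.

For (ii), let $S_2$ be the set of new variables of $S$ outside $W$, and let $S_1=S\setminus S_2$. If $S_2$ is empty, the bound follows from the lower system. Otherwise, by linearity, take $p=p_1p_2$ with $p_i$ a function on $S_i$. Put $\theta=\operatorname{tag}(S_1)$, counted in the original system. The other $\operatorname{tag}(S)-\theta$ tags counted by $\operatorname{tag}(S)$ belong to the upper system, where their scopes lie in $S_2$. So $K_2p_2$ is a combination of monomials $M$ of degree at most
$$r=|S_2|-(\operatorname{tag}(S)-\theta)-1 .$$
It remains to show that, after substituting for $\zeta$,
$$\deg K_1(p_1M)\le|S_1|+r-\theta ,\tag{4}$$
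since the right side equals $|S|-\operatorname{tag}(S)-1$.

Suppose first that $M$ does not involve $\zeta$. Then $p_1M$ is a function on a superset of $S_1$ of size at most $|S_1|+r$. If that set contains a new variable, (4) follows by induction. If it does not, then $\theta=0$ and (4) is immediate.

Suppose finally that $M$ involves $\zeta$. After substitution, $p_1M$ is a function on a set of at most $|S_1|+r-1+k_2$ variables that includes $S_1$ and the variables of $Z$. This set contains a new variable and the scopes of at least $\theta+k_2-2$ tags of the lower system. By induction, the degree is at most
$$(|S_1|+r-1+k_2)-(\theta+k_2-2)-1=|S_1|+r-\theta .$$
This proves (4) and completes the induction. ∎
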